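# Fiducial theory for weakly identified spline knots

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the generalized fiducial distribution, with the Euclidean Jacobian, for the knot of a one-knot spline of any degree $p\ge1$. The design is regular on $[0,1]$ and the errors have a finite fourth moment. We prove a limit theorem that is uniform in the strength $\rho$ of the knot, including $\rho=0$. The equal-tailed $1-\gamma$ interval has coverage $1-\gamma\Phi(\rho-\sqrt{2\log\log n})+o(1)$, uniformly over all coefficients, variances, and knots at least $n^{\eta-1}$ from the ends, for any $\eta\in(\gamma,1)$. For normal errors, its probability of locating the knot is asymptotically minimax. In contrast, the averaged Jacobian is not uniformly valid, and the reference prior needs $\rho$ of order at least $\sqrt{\log n}$. For several separated knots and normal errors, a half-corrected fiducial interval is uniformly valid.

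**AMS 2000 subject classifications:** Primary 62F25, 62F12; secondary 62J02.

**Keywords and phrases:** free-knot splines, generalized fiducial inference, weak identification, uniform coverage.

## 1. Introduction

A free-knot spline is often fitted in order to locate a threshold, and the analyst seldom knows in advance how pronounced that threshold is. The basic model has degree $p\ge1$ and one knot:
$$y_i=\sum_{j=0}^p\alpha_jx_i^j+\alpha_{p+1}(x_i-t)_+^p+\sigma e_i,\qquad i=1,\dots,n. \tag{1}$$
The case $p=1$ is the hockey stick. We define the *strength* $\rho$ of the knot as the Euclidean distance from the vector of means to the nearest polynomial of degree at most $p$, divided by $\sigma$. For fixed parameters with $\alpha_{p+1}\ne0$, it has order $\sqrt n$. When $\rho$ stays bounded the knot cannot be estimated consistently, and when $\rho=0$ it is absent. A trustworthy interval has to be valid in all these situations at once.

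Sonderegger and Hannig [16] constructed the fiducial distribution for free-knot splines and proved a Bernstein–von Mises theorem for $p\ge4$. Borgert and Hannig [2] extended it to $p\ge1$, on a parameter space that keeps the knots apart, away from the ends, and with coefficients bounded away from zero. These results, like the higher-order expansions of [13], concern a fixed regular parameter. The simulations in [16] suggest more. They include a "subtle" knot, for which the fiducial intervals held their level and were shorter than Bayesian intervals based on the prior of [4]. This raises the question whether fiducial intervals remain valid however weak the knot is.

There is reason for doubt, because standard large-sample intervals lose their level under weak identification [1, 5]. The known remedies are built for that purpose. They include exact conditional likelihood ratio sets for normal errors [10, 15], modified critical values [1], and priors computed to give coverage at a prescribed level [12].

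We show that, for one knot, the fiducial distribution with the Euclidean Jacobian needs no remedy. Asymptotically it takes one of two forms. With probability $\Phi(\rho-\sqrt{2\log\log n})$ it is the efficient normal distribution. Otherwise it sends half of its mass to each end of the design interval, so that its intervals cover every interior point. We know of no earlier uniform coverage theorem for a fiducial distribution of a weakly identified knot.

Several ingredients are classical. The curve on the unit sphere that we use goes back to Hotelling [8] and Davies [3]. The competition between a posterior peak and a noise background appears in radar theory [18]. Probabilities of the form $\Phi(\rho-\sqrt{2\log L})$ are familiar from detecting one of $L$ signals [9]. The iterated logarithm also governs the minimax risk for estimating splines with few knots [14].

Section 2 gives a general limit theorem for semilinear regression. Section 3 applies it to splines, proves optimality, compares the competing methods, and treats several knots. Section 4 contains concluding remarks.

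### 1.1. Two fiducial Jacobians

Write the data generating equation as $y=g+\sigma e$, and let $\xi\in\mathbb R^d$ consist of $\sigma$ and the parameters of the mean vector $g$. Let $A$ be the $n\times d$ matrix whose columns are the partial derivatives of $g$ and the vector $(y-g)/\sigma$. The generalized fiducial density [6, 7] is
$$r(\xi\mid y)\propto\sigma^{-n}\exp\{-|y-g|^2/(2\sigma^2)\}\,J(y,\xi).$$
Two Jacobians are standard:
$$J_{\rm E}=\det(A^TA)^{1/2},\qquad J_{\rm av}=\binom nd^{-1}\sum_{\mathbf i}|\det A_{\mathbf i}|,$$
where $\mathbf i$ runs over the sets of $d$ rows. The Euclidean Jacobian $J_{\rm E}$ comes from [7], and the averaged Jacobian $J_{\rm av}$ is the one used in [16]. In regular problems they lead to the same normal limit.

Unless stated otherwise we use $J_{\rm E}$, and $R$ denotes fiducial probability. The likelihood is always the normal one. The actual errors are i.i.d. from a fixed law with mean zero, variance one and a finite fourth moment.

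## 2. Asymptotic behavior of fiducial distributions in semilinear regression

Consider $y=X\beta+\alpha h(t)+\sigma e$, where $X$ has a fixed number of independent columns. Let $\Pi$ be the projection orthogonal to those columns, and let $N$ be its rank. Suppose that $u=\Pi h/|\Pi h|$ is a continuous, piecewise smooth curve. Parametrize it by arc length $s\in[0,L]$, and write $\dot u$ for its unit tangent, taken from the right at corners. With $a=\alpha|\Pi h(t)|$, the projected mean is $\mu=au(s)$.

The area element of this surface is $d\nu=|a|\,da\,ds$. Let $k$ be the distance from $\Pi y-\mu$ to the tangent space at $\mu$. In the new coordinates $J_{\rm E}\propto|a|k/\sigma$. Integrating out $\beta$ and $\sigma$ gives
$$dR\propto k\,|\Pi y-\mu|^{-N}\,d\nu. \tag{2}$$

Let $s_0$ be the true position, $\rho=|a_0|/\sigma_0$ the true strength, and $S$ a fiducial draw of $s$. The curve and the true parameters may depend on $n$. We make the following assumptions, with $C$ a constant.

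**(A1)** $L\to\infty$, $L\le n^C$, and the tangents $\dot u(s)$ can be covered by $n^C$ balls of radius $1/n$.

**(A2)** $|u(s)\cdot u(s')|\le C/|s-s'|$ for all $s\neq s'$.

**(A3)** $\min(s_0,L-s_0)\to\infty$, and
$$\lim_{\delta\downarrow0}\limsup_n\sup_{|s-s_0|\le\delta}|\dot u(s)-\dot u(s_0)|=0.$$

**(A4)** For every $\delta>0$, $\ \limsup_n\sup_{|s-s_0|\ge\delta}|u(s)\cdot u(s_0)|<1$.

**(A5)** The errors can be coupled with a standard normal vector $z$ so that
$$\sup_s\{1+\min(s,L-s)\}\{|(e-z)\cdot u(s)|+|(e-z)\cdot\dot u(s)|\}=O_P(1).$$

Thus the curve is long, distant parts of it are nearly orthogonal, and it is locally straight at the truth and does not return there. Assumption (A5) is automatic for normal errors. No assumption involves $\rho$.

**Theorem 1.** *Under (A1)–(A5), for every sequence of true parameters there are independent variables $V\sim N(0,1)$ and $B\sim\mathrm{Bernoulli}\{\Phi(\rho-\sqrt{2\log L})\}$ such that*
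$$B\,\big\|R\{\rho(S-s_0)\in\cdot\}-N(V,1)\big\|_{TV}+(1-B)\sup_{0\le x\le L}\Big|R(S\le x)-\frac xL\Big|\overset P\to0.$$

The proof is in Appendix A.

## 3. Fiducial intervals for spline knots

Let the design points be $0\le x_1<\dots<x_n\le1$, with empirical distribution function $F_n$, and put $\bar t=\min(t,1-t)$. Throughout this section $p\ge1$ is fixed and the design satisfies the following condition.

**(D)** There are a constant $K$ and a distribution function $F$ with a continuous positive density on $[0,1]$ such that
$$|F_n(t)-F(t)|\le K\,\bar t\,(n\bar t)^{-1/4}\qquad\text{whenever } n\bar t\ge1.$$

Quantile designs satisfy (D). A random sample from $F$ satisfies it with probability $1-O(K^{-2})$, uniformly in $n$. To see this, apply Doob's $L^2$ inequality to the reverse martingale $F_n(t)/F(t)$ on $t\ge2^j/n$, sum over $j$, and repeat at the right end. The results below therefore also hold conditionally on a random design, in probability.

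### 3.1. Coverage for a single knot

We use model (1) with no restriction on the coefficients and with the knot ranging over all of $(x_1,x_n)$. Let $t_0$ be the true knot, $T$ a fiducial draw, and $I_n$ the interval between the $\gamma/2$ and $1-\gamma/2$ fiducial quantiles. Let $s(t)$ be the arc length up to $t$, and put
$$b_n=\sqrt{2\log\log n},\qquad \mathrm{se}=\frac1{\rho\,s'(t_0)}.$$
Here se is the standard error given by the inverse Fisher information.

**Theorem 2.** *(a) For every sequence of true parameters with $n\bar t_0\to\infty$, there are independent variables $V\sim N(0,1)$ and $B\in\{0,1\}$, with $P(B=1)=\Phi(\rho-b_n)+o(1)$, such that*
$$B\,\Big\|R\Big\{\frac{T-t_0}{\mathrm{se}}\in\cdot\Big\}-N(V,1)\Big\|_{TV}+(1-B)\sup_{n\bar x\ge1}\Big|R(T\le x)-\frac12-\frac{\operatorname{logit}x}{2\log n}\Big|\overset P\to0.$$
*The first term is read as zero when $\rho=0$.*

*(b) Let $0<\gamma<\eta<1$. Uniformly over all coefficients, all $\sigma>0$, and all $t_0$ with $n\bar t_0\ge n^\eta$,*
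$$P(t_0\in I_n)=1-\gamma\,\Phi(\rho-b_n)+o(1). \tag{3}$$
*In particular, the smallest coverage over this set tends to $1-\gamma$.*

*(c) If $0<\eta<\gamma$, $t_0=n^{\eta-1}$ and $\rho$ is bounded, the coverage tends to zero.*

*Proof.* Lemma 4 in Appendix B verifies (A1)–(A5). It also gives $\sqrt{2\log L}=b_n+o(1)$ and
$$s(x)/L=\tfrac12+\operatorname{logit}(x)/(2\log n)+o(1).$$
Along subsequences with bounded $\rho$, we have $P(B=1)\to0$. Along subsequences with $\rho\to\infty$, Lemma 4 shows that the derivative of $x\mapsto\rho\{s(t_0+x\,\mathrm{se})-s_0\}$ tends to one uniformly on bounded sets. Theorem 1 therefore gives (a).

By (a),
$$R(T\le t_0)=B\,\Phi(-V)+(1-B)\Big(\frac12+\frac{\operatorname{logit}t_0}{2\log n}\Big)+o_P(1).$$
In (b), the last bracket lies in $[\eta/2-o(1),\,1-\eta/2+o(1)]$. Up to an event of vanishing probability, the interval therefore misses exactly when $B=1$ and $|V|>\Phi^{-1}(1-\gamma/2)$. This proves (3) along every sequence, and hence uniformly. In (c), $R(T\le t_0)\to\eta/2<\gamma/2$ in probability. □

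For a 95% interval, the boundary of the valid range thus lies at about $n^{0.05}$ observations from each end. Every fixed interior knot is eventually inside that range.

### 3.2. Optimality

An interval could be valid simply by being long. The next theorem shows that no procedure locates the knot more often, at any diverging strength.

**Theorem 3.** *Let the errors be normal. Fix $x>0$ and $0<\eta<1$, and let $\rho_n\to\infty$. Then*
$$\sup_{\hat t}\ \inf P\big(|\hat t-t_0|\le x\,\mathrm{se}\big)=\{2\Phi(x)-1\}\,\Phi(\rho_n-b_n)+o(1).$$
*The supremum is over all estimators, and the infimum is over parameters with strength $\rho_n$ and $n\bar t_0\ge n^\eta$. The fiducial median and the midpoint of $I_n$ both attain this value.*

*Proof.* On $B=1$, both estimators equal $t_0+\{V+o_P(1)\}\,\mathrm{se}$. This gives the lower bound.

For the upper bound, write $\rho=\rho_n$ and $b=\sqrt{2\log L}$. By Lemma 4 the permitted range contains at least $cL$ disjoint arcs of length one. Under $y\sim N(0,I)$, one of them contains $s(\hat t)$ with probability at most $1/(cL)$. Call this event $E$, let $s_*$ be the midpoint of that arc, and put $u_*=u(s_*)$ and $v=\dot u(s_*)$.

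Take $\sigma=1$ and means $\rho u(s_*+w/\rho)$, with $|w|\le M$. By (A3), the corresponding laws are within $o(1)$ in total variation of $P_w=N(\rho u_*+wv,I)$. If $|\hat t-t_0|\le x\,\mathrm{se}$, then $E$ occurs and $|\hat w-w|\le x+o(1)$, where $\hat w=\rho\{s(\hat t)-s_*\}$.

For $\epsilon>0$, a change of measure gives
$$P_0(E,\ y\cdot u_*\le b-\epsilon)\le(cL)^{-1}e^{\rho(b-\epsilon)-\rho^2/2}\le(cL)^{-1}e^{(b-\epsilon)^2/2}\to0.$$
By Cauchy–Schwarz, the same event is negligible under $P_w$, uniformly for $|w|\le M$.

Now condition on the component of $y$ orthogonal to $v$. Its law does not depend on $w$, and it determines $y\cdot u_*$. Given this component, $\hat w$ is a function of one $N(w,1)$ observation. Fubini's theorem bounds the average of $P_w(|\hat w-w|\le x)$ over $|w|\le M$ by $2\Phi(x)-1+1/M$. The infimum is therefore at most
$$\{2\Phi(x)-1+1/M\}\,\Phi(\rho-b+\epsilon)+o(1).$$
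Let $M\to\infty$ and $\epsilon\downarrow0$. □

### 3.3. Comparison with the averaged Jacobian and the Bayesian solution

The Bayesian comparator in [16] has prior proportional to $\sigma^{-2}$ in $(\alpha,t,\sigma^2)$. We restrict its knot to $[x_2,x_{n-1}]$, which makes the posterior proper. We also consider the Jacobians $\bar t^{\,q}J_{\rm E}$, which change only the weight given to the two ends.

**Theorem 4.** *Let the errors be normal.*

*(a) Use $J_{\rm av}$, or $\bar t^{\,q}J_{\rm E}$ with $q>0$. If $\rho\to0$, the equal-tailed interval satisfies*
$$\lim_{t_0\downarrow0}\limsup_{n\to\infty}P(t_0\in I_n)=0.$$

*(b) Fix $t_0\in(0,1)$ and $\epsilon>0$. Use the reference prior and suppose $\rho^2\le(2p-1-\epsilon)\log n$, or use $\bar t^{\,q}J_{\rm E}$ with $q<0$ and suppose $\rho^2\le(2|q|-\epsilon)\log n$. Then every compact subinterval of $(0,1)$ receives mass tending to zero in probability.*

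The proof is in Appendix B.2. Part (a) shows that the choice of Jacobian matters at first order. Part (b) gives a first-order sense in which the fiducial interval improves on the Bayesian one. Suppose that $\rho-b_n\to\infty$ while $\rho^2\le(2p-1-\epsilon)\log n$. The Euclidean fiducial interval then shrinks to the knot with its nominal coverage. The Bayesian interval either misses the knot or fills almost all of $[0,1]$.

### 3.4. Several knots

Now allow $\kappa$ ordered knots anywhere in $(x_1,x_n)$, with arbitrary coefficients. A knot with coefficient zero can be moved past its neighbors without changing the regression function. One weak knot can thus make the labels of the others ambiguous, and we no longer rely on an automatic equal split of the escaping mass.

Fix $\delta>0$. Let $\mathcal T_\delta$ be the set of knot vectors whose gaps, including those to $0$ and $1$, are at least $\delta$. We treat a draw outside $\mathcal T_\delta$ as uninformative and divide its mass equally between the ends. This is the half correction used for interval-valued fiducial draws [6]. Define
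$$R_j^*(x)=R(T\in\mathcal T_\delta,\ T_j\le x)+\tfrac12R(T\notin\mathcal T_\delta),$$
$$I_{n,j}=\{x\in(0,1):\gamma/2\le R_j^*(x)\le1-\gamma/2\}.$$
Let $\rho_*$ be the smallest of the strengths $|\alpha_{p+j}|\,|\Pi h(t_{0j})|/\sigma$, where $h(t)=((x_i-t)_+^p)_{i\le n}$.

**Theorem 5.** *Fix $\kappa$, let the errors be normal, and let the true knots lie in $\mathcal T_{2\delta}$.*

*(a) For each $j$, $\liminf_n\inf P(t_{0j}\in I_{n,j})\ge1-\gamma$. The infimum is over all such knots, all coefficients, and all $\sigma>0$.*

*(b) If $\rho_*\ge\log n$, then $R(T\in\mathcal T_\delta)\overset P\to1$. Moreover, the fiducial law of $(T_j-t_{0j})/\mathrm{se}_j$ is within $o_P(1)$ of $N(V_j,1)$ in total variation. Here $V_j\sim N(0,1)$, and $\mathrm{se}_j$ is the standard error from the inverse Fisher information.*

The proof is in Appendix B.3.

## 4. Conclusions

For one knot, the Euclidean fiducial interval is asymptotically valid at every signal strength, and under normal errors it locates the knot with the best possible minimax probability. Both properties come from the ends of the design interval, which earlier theory removes from the parameter space. The curve $u$ has length about $c_p\log n$ at each end, with a constant that does not depend on the design density.

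Lemma 1 below shows that the fiducial distribution is asymptotically a posterior for the design-dependent Jeffreys measure. Theorem 4(b) therefore concerns a particular prior and not Bayesian inference in general.

The results have three limitations. We give no finite-sample bound, and convergence governed by $\log\log n$ may be slow. The uniform coverage statements concern the knots and not the other parameters. For several knots we make no uniform claim about the uncorrected intervals, and we expect them to fail, because discarding a weak knot can bias the remaining ones.

## References

[1] Andrews, D. W. K. and Cheng, X. (2012). Estimation and inference with weak, semi-strong, and strong identification. *Econometrica* **80** 2153–2211.

[2] Borgert, J. E. and Hannig, J. (2024). A Bernstein–von Mises theorem for generalized fiducial distributions. arXiv:2401.17961.

[3] Davies, R. B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika* **64** 247–254.

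[4] DiMatteo, I., Genovese, C. R. and Kass, R. E. (2001). Bayesian curve-fitting with free-knot splines. *Biometrika* **88** 1055–1071.

[5] Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica* **65** 1365–1387.

[6] Hannig, J. (2009). On generalized fiducial inference. *Statist. Sinica* **19** 491–544.

[7] Hannig, J., Iyer, H., Lai, R. C. S. and Lee, T. C. M. (2016). Generalized fiducial inference: a review and new results. *J. Amer. Statist. Assoc.* **111** 1346–1361.

[8] Hotelling, H. (1939). Tubes and spheres in $n$-spaces, and a class of statistical problems. *Amer. J. Math.* **61** 440–460.

[9] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

[10] Knowles, M., Siegmund, D. and Zhang, H. (1991). Confidence regions in semilinear regression. *Biometrika* **78** 15–31.

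[11] Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. verw. Gebiete* **34** 33–58.

[12] Müller, U. K. and Norets, A. (2016). Coverage inducing priors in nonstandard inference problems. *J. Amer. Statist. Assoc.* **111** 1233–1241.

[13] Pal Majumder, A. and Hannig, J. (2016). Higher order asymptotics of generalized fiducial distribution. arXiv:1608.07186.

[14] Shen, Y., Han, Q. and Han, F. (2020). On a phase transition in general order spline regression. arXiv:2004.10922.

[15] Siegmund, D. and Zhang, H. (1994). Confidence regions in broken line regression. In *Change-point Problems*, IMS Lecture Notes **23** 292–316.

[16] Sonderegger, D. L. and Hannig, J. (2014). Fiducial theory for free-knot splines. *Springer Proc. Math. Stat.* **68** 155–189.

[17] van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

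[18] Woodward, P. M. (1953). *Probability and Information Theory, with Applications to Radar*. Pergamon.

## Appendix A: Proof of the general limit theorem

Throughout, $c$ and $C$ are positive constants that do not depend on $n$. The fiducial distribution of the knots is unchanged when $y$ is multiplied by a nonzero constant, so we take $\sigma_0=1$. Put
$$\Delta=\mu-\mu_0,\qquad\Lambda=\exp(e\cdot\Delta-|\Delta|^2/2).$$
If $|\Delta|\le C$ on a nonrandom set $\mathcal A$ of finite positive area, Jensen's inequality gives
$$\int\Lambda\,d\nu\ge\nu(\mathcal A)\,e^{-O_P(1)}. \tag{4}$$

We use two consequences of Rice's formula (see [3]). Along a piecewise smooth curve of length $\ell$ on the unit sphere, $z\cdot u$ has $\ell/\pi$ zeros on average, and
$$P(\sup|z\cdot u|>x)\le(1+\ell/\pi)e^{-x^2/2}. \tag{5}$$

### A.1. Three lemmas

Formula (2) also holds with several knots, where $\nu$ is the area measure of the parametrized surface $\mu$. The first lemma covers both cases.

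**Lemma 1.** *Suppose that $\nu\{|\Delta|\le C\}\ge c$ and $\nu\{|\Delta|\le x\}\le(nx)^C$ for $x\ge1$. Suppose that, with probability tending to one, the projections of $e$ on every $\Delta$ and on every tangent space have length at most $C\sqrt{\log n}$. Then $R$ is within $o_P(1)$ of $\Lambda\,d\nu/\int\Lambda\,d\nu$ in total variation.*

*Proof.* By (2), the density of $R$ with respect to $\nu$ is proportional to
$$\omega=\frac k{|\Pi e|}\Big(1-\frac{2\log\Lambda}{|\Pi e|^2}\Big)^{-N/2},\qquad\text{where } |\Pi e|^2=N+O_P(\sqrt n).$$
On $|\Delta|\le\log n$ we have $|\log\Lambda|\le\log^2n$ and $\big|k-|\Pi e|\big|\le2\log n$. Hence $\omega/\Lambda=1+o_P(1)$ uniformly on this set.

On $|\Delta|>\log n$ we have $\log\Lambda\le-|\Delta|^2/4$. Since $k\le|\Pi e-\Delta|$, both $\omega$ and $\Lambda$ are at most $\{1+|\Delta|^2/(4N)\}^{-(N-1)/2}$. Summing over dyadic shells shows that the integral of this bound over $|\Delta|>\log n$ tends to zero. Finally, (4) bounds the normalizing constant from below. □

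The next lemma is a Gaussian form of the testing argument behind the Bernstein–von Mises theorem [17].

**Lemma 2.** *Let $D_n\subset\mathbb R^m$, with $m$ fixed, and let $\Delta_n:D_n\to\mathbb R^n$ satisfy*
$$c|w|-C\le|\Delta_n(w)|\le C|w|,\qquad|\Delta_n(w)-\Delta_n(w')|\le C(1+|w|+|w'|)|w-w'|.$$
*Put $\Lambda_n=\exp(z\cdot\Delta_n-|\Delta_n|^2/2)$. Let $j_n$ be possibly random, with $0\le j_n(w)\le Ce^{|w|}$ for all $w$, with probability tending to one. Then $\int_{D_n}\Lambda_nj_n\,dw=O_P(1)$.*

*Suppose also that each bounded set is eventually contained in $D_n$ and that, uniformly on it, $j_n\overset P\to1$ and $\Delta_n(w)-Q_nw\to0$ for some matrices $Q_n$. Then*
$$\int\big|1_{D_n}\Lambda_nj_n-\exp(z\cdot Q_nw-|Q_nw|^2/2)\big|\,dw\overset P\to0.$$

*Proof.* Divide $D_n\cap\{l\le|w|<l+1\}$ into $O(l^{2m})$ cells on each of which $\Delta_n$ varies by at most one. Choose one value $\Delta_i$ from each cell. Let $E_M$ be the event that $z\cdot\Delta_i\le|\Delta_i|^2/4$ for all cells with $l\ge M$. For large $M$,
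$$P(E_M^c)\le C\sum_{l\ge M}l^{2m}e^{-cl^2}.$$
For $w$ in cell $i$, a change of measure gives
$$E\{\Lambda_n(w)1_{E_M}\}\le P\{(z+\Delta_n(w))\cdot\Delta_i\le|\Delta_i|^2/4\}\le e^{-cl^2}.$$
The integral over $|w|\ge M$ is therefore small in probability when $M$ is large.

On $|w|\le M$, the identity $E\Lambda_n=1$ proves the first claim. For the second, the $L^1(P)$ distance between the two likelihood ratios is at most $|\Delta_n(w)-Q_nw|$. The hypotheses bound the singular values of $Q_n$ above and below, so the Gaussian integrand also has negligible tails. □

Define
$$H(x)=\int_{\mathbb R}|a|e^{ax-a^2/2}\,da=\frac{E|x+N(0,1)|}{\phi(x)},$$
where $\phi$ is the standard normal density. The function $H$ is even and satisfies
$$H\ge2,\qquad|x|\le H(x)\phi(x)\le|x|+1,\qquad|(\log H)'(x)|\le|x|+2. \tag{6}$$
Put $b=\sqrt{2\log L}$ and $Z(s)=z\cdot u(s)$.

**Lemma 3.** *Under (A1) and (A2),*
$$\sup_{0\le x\le L}\Big|\int_0^xH(Z(s))\,ds-b^2x\Big|=o_P(b^2L).$$

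*Proof.* Let $b_1^2=b^2+2\log b$ and $H_1(x)=H(x)1\{|x|\le b_1\}$. By (5), $\sup|Z|\le b_1$ with probability tending to one, so we may replace $H$ by $H_1$. By (6),
$$EH_1(Z(s))=b^2+O(b),\qquad EH_1(Z(s))^2\le Cb_1e^{b_1^2/2}\le Cb^2L.$$
The Hermite expansion of the even function $H_1$ has no linear term. Consequently
$$|\operatorname{Cov}\{H_1(Z(s)),H_1(Z(s'))\}|\le Cb^2L\,\{u(s)\cdot u(s')\}^2.$$
By (A2), the variance of $\int_0^xH_1(Z)\,ds$ is at most $Cb^2L^2=o(b^4L^2)$. Chebyshev's inequality proves the claim for each fixed value of $x/L$, and monotonicity makes it uniform. □

### A.2. Proof of Theorem 1

Changing the signs of $y$, $e$ and $z$ if necessary, assume $a_0=\rho\ge0$. Put $u_0=u(s_0)$, $v=\dot u(s_0)$ and $\chi(s)=u(s)\cdot u_0$. Define
$$V=z\cdot v,\qquad B=1\{\rho+z\cdot u_0>b\}.$$
Since $u_0$ and $v$ are orthonormal, these variables are independent and have the stated laws.

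*Step 1: removing the variance.* By (A3), $|v\cdot u(s)|\ge|s-s_0|/2$ on a fixed neighborhood of $s_0$. Together with (A4), this gives $1-\chi(s)^2\ge c\min(1,|s-s_0|^2)$. Also $|\Delta|^2\ge\max(a^2,\rho^2)(1-\chi^2)$, and $\chi\ge1/2$ when $|s-s_0|\le1$. It follows that
$$|\Delta|\ge\begin{cases}c(|a-\rho|+\rho|s-s_0|),&|s-s_0|\le1,\\ c(|a|+\rho),&|s-s_0|>1.\end{cases} \tag{7}$$
Thus $\nu\{|\Delta|\le x\}\le CLx^2$. The set where $1\le a-\rho\le2$ and $|s-s_0|\le1/(1+\rho)$ has area at least two, and $|\Delta|\le3$ on it.

By (A1), (A5) and a union bound, $\sup_s(|e\cdot u|+|e\cdot\dot u|)\le C\sqrt{\log n}$ with probability tending to one. For $|s-s_0|\le1$, write
$$\Delta=(a-\rho)u(s)+\rho\int_{s_0}^s\dot u, \tag{8}$$
and otherwise write $\Delta=au(s)-\rho u_0$. Then (7) gives $|e\cdot\Delta|\le C\sqrt{\log n}\,|\Delta|$. Lemma 1 applies, and we may work with $\Lambda\,d\nu$.

Put $Y(s)=\rho\chi(s)+e\cdot u(s)$ and $\Gamma=\exp(\rho\,e\cdot u_0+\rho^2/2)$. The $s$-marginal of $\Gamma\Lambda\,d\nu$ is $H(Y(s))\,ds$. We call the set $|s-s_0|\le1$ the *peak* and denote its mass by $M_1$.

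*Step 2: the peak.* Suppose $\rho\to\infty$, and use the coordinates $w=(a-\rho,\ \rho(s-s_0))$. Apply Lemma 2 with
$$Q_nw=w_1u_0+w_2v,\qquad j_n(w)=|1+w_1/\rho|\,e^{(e-z)\cdot\Delta}.$$
Its geometric conditions follow from (7), (8) and (A3). The conditions on $j_n$ hold because (A3) and (A5) give $|(e-z)\cdot\Delta|\le o_P(1)|w|$ on the peak.

Conditionally on the peak, the law of $\rho(S-s_0)$ is therefore within $o_P(1)$ of $N(V,1)$ in total variation. Moreover,
$$\log M_1=\log\Gamma+O_P(1)=\tfrac12Y(s_0)^2+O_P(1),\qquad Y(s_0)=\rho+z\cdot u_0+o_P(1). \tag{9}$$

*Step 3: the background.* By (A4), there is $\epsilon>0$ such that $|\chi|\le1-\epsilon$ off the peak. Suppose $\rho=O(b)$, and let $\mathcal N$ consist of the points within $b^3$ of $0$, $s_0$ or $L$.

Outside $\mathcal N$, (A2) and (A5) give $\sup|Y-Z|=O_P(b^{-2})$. Since $\sup|Z|=O_P(b)$, (6) gives $H(Y)/H(Z)=1+o_P(1)$ uniformly there. The set $\mathcal N$ is a union of at most three intervals of total length $o(L)$. Lemma 3 therefore gives
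$$\sup_x\Big|\int_{[0,x]\setminus\mathcal N}H(Y)\,ds-b^2x\Big|=o_P(b^2L). \tag{10}$$

On $\mathcal N$, (5) and (A5) give $\sup|e\cdot u|=O_P(\sqrt{\log b})$. The mass $M_2$ of the part of $\mathcal N$ outside the peak thus satisfies
$$\log M_2\le\tfrac12(1-\epsilon)^2\rho^2+o_P(b^2). \tag{11}$$

*Step 4: comparing the masses.* By passing to subsequences, it suffices to treat three cases.

Suppose first that $\rho$ is bounded. Then all of $\mathcal N$, including the peak, has mass at most $e^{o_P(b^2)}=o_P(L)$. Also $P(B=1)\to0$, so (10) proves the theorem.

Suppose next that $\rho/b\to\infty$. Off the peak, $|Y|\le(1-\epsilon)\rho+O_P(b)$, so the logarithm of the mass there is at most $\tfrac12(1-\epsilon)^2\rho^2+o_P(\rho^2)$. By (9) the peak dominates. Also $P(B=1)\to1$, so Step 2 proves the theorem.

Finally, suppose that $\rho\to\infty$ and $\rho=O(b)$. By (9),
$$\log(M_1+L)\ge\tfrac12\max(\rho,b)^2-o_P(b^2),$$
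so (11) gives $M_2=o_P(M_1+L)$. By (9) and (10), the log odds of the peak against the background are
$$\tfrac12\{Y(s_0)^2-b^2\}-2\log b+O_P(1).$$
For every $\epsilon'>0$, we have $P(|\rho+z\cdot u_0-b|\le\epsilon')\le\epsilon'$. The log odds therefore tend in probability to $+\infty$ on $B=1$ and to $-\infty$ on $B=0$. Step 2 and (10) complete the proof. □

## Appendix B: Proofs for free-knot splines

### B.1. Verification of the assumptions

We now write $u(t)$ and $\dot u(t)$ for the point and the unit tangent at knot $t$. The curve is constant on $(x_1,x_2)$ and on $(x_{n-1},x_n)$, so these cells have no fiducial mass. We set $s(t)=0$ for $t\le x_1$ and $s(t)=L$ for $t\ge x_n$.

**Lemma 4.** *Under (D), assumptions (A1)–(A5) hold whenever $n\bar t_0\to\infty$, and $s'(t)/s'(t_0)\to1$ when $|t-t_0|=o(\bar t_0)$. There is a constant $m_0$ such that $c\le\bar t\,s'(t)\le C$ for $n\bar t\ge m_0$. With $c_p^2=(2p+1)/\{4(2p-1)\}$,*
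$$L\sim2c_p\log n,\qquad s(t)=c_p(\log n+\operatorname{logit}t)+o(\log n),$$
*uniformly for $n\bar t\ge1$.*

*Proof. Distant knots.* Condition (D) and summation by parts show that, for $m_0$ large and $nt\ge m_0$, every polynomial $P$ of degree at most $p$ satisfies
$$\sum_{x_i\le t}P(x_i)^2\ge c\,nt\sup_{[0,t]}P^2. \tag{12}$$
The analogous inequality holds at the right end and on every fixed subinterval.

Let $t\le1/2$. The functions $(x-t)_+^p$ and $\pm(t-x)_+^p$ differ by a polynomial. Each of $u(t)$ and $\dot u(t)$ therefore equals $\Pi\psi$, where $\psi$ is a polynomial on $x_i\le t$ and zero beyond. The polynomial $\psi-\Pi\psi$ agrees with $-\Pi\psi$ on $(1/2,1]$. Its norm is thus bounded by the right-end version of (12), and hence $|\psi|\le C$.

For $t'\ge\max(t,m_0/n)$, the unit vectors $u(t')$ and $\dot u(t')$ are polynomials on $x_i\le t'$. By (12), their entries there are $O((nt')^{-1/2})$. Therefore
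$$|u(t)\cdot u(t')|\le C\sqrt{F_n(t)/t'}, \tag{13}$$
and the same bound holds if either vector is replaced by its unit tangent.

Let $\tau(t)$ be the logit of $t$ after clipping $t$ to $[m_0/n,1-m_0/n]$. Inequality (13) and its mirror image give, for all $t$ and $t'$,
$$|u(t)\cdot u(t')|\le Ce^{-|\tau(t)-\tau(t')|/4}. \tag{14}$$

*Nearby knots.* Let $n\bar t_n\to\infty$. By symmetry and passage to a subsequence, assume $t_n\to t_*\in[0,1/2]$. For $l=p-1,p$, put
$$\psi^l_\lambda=(nt_n)^{-1/2}\big((\lambda-x_i/t_n)_+^l\big)_{i\le n},$$
where a zeroth power is an indicator. Then $u(\lambda t_n)=\pm\Pi\psi_\lambda^p/|\Pi\psi_\lambda^p|$ and $\partial_\lambda\psi_\lambda^p=p\psi_\lambda^{p-1}$.

By (D) and summation by parts, all inner products of the vectors $\Pi\psi^l_\lambda$ converge, uniformly for $\lambda$ in compact subsets of $(0,1/t_*)$. The limits are as follows.

- If $t_*>0$, they are the inner products in $L^2((0,1/t_*),F'(t_*x)\,dx)$ of the functions $(\lambda-x)_+^l$ with their polynomial projections removed.
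- If $t_*=0$, the polynomial projections have norm $O(\sqrt{t_n})$. The limits are the inner products of the functions $(\lambda-x)_+^l$ in $L^2((0,\infty),F'(0)\,dx)$.

In both cases the limiting vectors are continuous in $\lambda$. Those with distinct pairs $(\lambda,l)$ are linearly independent, since their singularities differ. Hence $t_ns'(\lambda t_n)$ converges locally uniformly to a positive continuous function.

This proves the statement about $s'(t)/s'(t_0)$ and the tangent condition in (A3). Because the sequence $t_n$ was arbitrary, it also proves $c\le\bar t\,s'(t)\le C$ after enlarging $m_0$. Linear independence gives (A4) where $|\tau(t)-\tau(t_0)|$ is bounded, and (14) gives it elsewhere.

*Length.* If $t_*=0$, the squared limiting speed at $\lambda=1$ is
$$\frac{p^2(2p+1)}{2p-1}-\frac{(2p+1)^2}4=c_p^2.$$
Thus $\bar t\,s'(t)\to c_p$ as $\bar t\to0$ and $n\bar t\to\infty$.

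Between consecutive design points, $z\cdot\Pi h(t)$ is a polynomial in $t$ of degree at most $p$. It has at most $p$ zeros, so by Rice's formula this piece of the curve has length at most $p\pi$. The region $n\bar t<m_0$ contains a bounded number of pieces and so has bounded length. Integrating $s'$ now proves both length formulas and the first part of (A3).

It also gives $|s(t)-s(t')|\le C(1+|\tau(t)-\tau(t')|)$, so (14) implies (A2). All tangents lie in a union of $n$ subspaces of dimension at most $p+1$, which gives (A1).

*Coupling.* By [11], an i.i.d. sequence with mean zero, variance one and a finite fourth moment can be coupled with i.i.d. standard normals so that $\sum_{i\le m}(e_i-z_i)=o(m^{1/4})$ almost surely. Apply this independently to the observations in $[0,1/2]$, counted from the left, and to the rest, counted from the right.

For $t\le1/2$, put $m=nF_n(t)$. By (12), the vector $\psi$ from the first part of the proof has maximum and total variation $O(m^{-1/2})$. For bounded $m$ this follows directly from $|\psi|\le C$. The polynomial $\psi-\Pi\psi$ has maximum and total variation $O(n^{-1/2})$. Summation by parts gives
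$$|(e-z)\cdot\Pi\psi|\le O_P(1)\,m^{-1/4},$$
uniformly in $t$. Since $1+s(t)\le C(1+\log m)$, this bound and its mirror image give (A5). □

### B.2. Proof of Theorem 4

*(a)* When $\rho\to0$, the law of $\Pi y/\sigma$ approaches its law under $\rho=0$ in total variation. We may therefore take $\rho=0$.

Let $Q(t)$ have $d=p+4$ orthonormal columns: a basis of the polynomials, $u(t)$, $\dot u(t)$, and the normalized residual of $y$ from these vectors. Then
$$J_{\rm av}\propto W(t)J_{\rm E},\qquad W(t)=n^{-d/2}\sum_{\mathbf i}|\det Q(t)_{\mathbf i}|\le1.$$

The sum of the absolute minors of a matrix is at most the product of the $\ell_1$ norms of its columns. For $t\le1/2$, column operations replace $u$ and $\dot u$ by vectors of bounded norm supported on $nF_n(t)$ points. Hence $W(t)\le CF_n(t)$.

For $t\in[1/3,2/3]$, the entries of each column of $Q$ have fourth powers summing to $O_P(1/n)$, uniformly in $t$. Thus $\sum_{\mathbf i}(\det Q_{\mathbf i})^4=O_P(n^{-d})$. The Cauchy–Binet formula gives $\sum_{\mathbf i}(\det Q_{\mathbf i})^2=1$. By Hölder's inequality,
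$$\sum_{\mathbf i}|\det Q_{\mathbf i}|\ge\Big\{\sum_{\mathbf i}(\det Q_{\mathbf i})^4\Big\}^{-1/2},$$
so $1/W=O_P(1)$ uniformly on this interval.

Each Jacobian in (a) is therefore $J_{\rm E}$ times a bounded weight. That weight is bounded below in probability on $[1/3,2/3]$, and is at most $C\max(t,1/n)^q$ on $(0,1/2]$, with $q=1$ for $J_{\rm av}$. The estimates in the proof of Lemma 1, with $H\ge2$, give
$$R(T\le t_0)\le O_P(1)\{U_n(t_0)+o_P(1)\},\qquad U_n(t_0)=\int_{t\le t_0}\max(t,1/n)^qH(Z)\,ds,$$
where the $O_P(1)$ factor does not depend on $t_0$.

Divide the range of $t$ into dyadic blocks, merging those below $1/n$. Each block has bounded arc length, so (5) and (6) give $E\sup_{\rm block}H(Z)^{1/2}\le C$. Summing over the blocks gives $EU_n(t_0)^{1/2}\le Ct_0^{q/2}$ for $t_0\ge1/n$. Coverage requires $R(T\le t_0)\ge\gamma/2$, so (a) follows.

*(b)* The reference posterior density of the knot is proportional to
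$$|\Pi h(t)|^{-1}\{1-Y(t)^2/|\Pi y|^2\}^{-(N-1)/2}.$$
On $[m_0/n,2m_0/n]$ we have $|\Pi h(t)|\le Cn^{-p}$, so this interval has unnormalized mass at least $cn^{p-1}$.

On a fixed compact subinterval of $(0,1)$, we have $|\Pi h(t)|\ge c\sqrt n$ and $\sup|Y|\le\rho+O_P(1)$. Since $|\Pi y|^2/N\overset P\to1$, its mass is at most
$$n^{-1/2}\exp\{\rho^2/2+o_P(\log n)\}=o_P(n^{p-1}).$$

For $\bar t^{\,q}J_{\rm E}$, use the unnormalized density $\bar t^{\,q}\,\Gamma\omega$ from Appendix A. The set where $|a|\le1$ and $m_0/n\le t\le2m_0/n$ has mass at least $cn^{|q|}$, with probability tending to one. A compact subinterval has mass at most $\exp\{\rho^2/2+o_P(\log n)\}=o_P(n^{|q|})$. □

### B.3. Proof of Theorem 5

Write $\mu=\sum_ja_ju(t_j)$, so that $\rho_*=\min_j|a_{0j}|$. Let $G(t)$ be the Gram matrix of the $2\kappa$ vectors $u(t_j),\dot u(t_j)$. Then
$$d\nu=\det G(t)^{1/2}\prod_j|a_j|s'(t_j)\,da_j\,dt_j.$$
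As in Lemma 4, $G$ converges uniformly on $\mathcal T_\delta$ to a continuous positive definite limit.

*Step 1: Lemma 1 applies.* There are at most $n^\kappa$ assignments of the knots to the cells between design points. For each assignment, all vectors $\Delta$ and all tangent spaces lie in one subspace of bounded dimension. A union bound gives the required bound on the projections of $e$.

For each assignment, $\mu$ is also a polynomial of degree at most $p+1$ in the $2\kappa$ variables $(\alpha_{p+j},t_j)$. Its area element is at most the sum of the absolute Jacobians of its projections onto $2\kappa$ coordinates. By Bézout's theorem, a point has at most $(p+1)^{2\kappa}$ nondegenerate preimages under each projection. The change of variables formula therefore gives
$$\nu\{|\Delta|\le x\}\le n^{3\kappa}\{2(p+1)x\}^{2\kappa}.$$

For the lower bound, consider the box on which, for each $j$, $a_j$ has the sign of $a_{0j}$ (positive if $a_{0j}=0$) and
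$$1\le|a_j|-|a_{0j}|\le2,\qquad|t_j-t_{0j}|\le\frac{\delta}{2(1+|a_{0j}|)}. \tag{15}$$
It has area at least $c$, and $|\Delta|\le C$ on it. We may thus replace $R$ by the normalized measure $\Lambda\,d\nu$. This changes $R_j^*$ by $o_P(1)$.

*Step 2: the mass on $\mathcal T_\delta$.* Given $t\in\mathcal T_\delta$, pair a knot with a true knot if their distance is less than $\delta/2$. Each knot belongs to at most one pair. Relabel the knots so that the members of a pair have the same index. A pair contributes
$$(a_j-a_{0j})u(t_j)+a_{0j}(t_j-t_{0j})\,\frac{u(t_j)-u(t_{0j})}{t_j-t_{0j}}$$
to $\Delta$. An unpaired knot contributes a multiple of its own vector $u$.

Knots that do not form a pair are at least $\delta/2$ apart. The Gram matrix of all these vectors and divided differences converges uniformly to a continuous limit on a compact set of configurations. The limit is nonsingular, by linear independence of truncated powers. Hence
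$$|\Delta|\ge c\sum_j\big(|a_j-a_{0j}|+|a_{0j}||t_j-t_{0j}|\big).$$

The first part of Lemma 2 now applies to the relabeled points, in the coordinates
$$w=\big(a_j-a_{0j},\ (1+|a_{0j}|)(t_j-t_{0j})\big)_{j\le\kappa}.$$
It gives $\int_{t\in\mathcal T_\delta}\Lambda\,d\nu=O_P(1)$ for every sequence of true parameters.

If $\rho_*\to\infty$, bounded sets of $w$ correspond to shrinking neighborhoods of the true knots. On them $\Delta$ is asymptotically linear and the area element is asymptotically constant. The second part of Lemma 2 shows that, conditionally on $T\in\mathcal T_\delta$, the law of $(T_j-t_{0j})/\mathrm{se}_j$ is within $o_P(1)$ of $N(V_j,1)$.

*Step 3: proof of (a).* By passing to subsequences, assume that $\rho_*\to\infty$ or that one coefficient $a_{0i}$ is bounded.

In the first case, $U=R(T_j\le t_{0j}\mid T\in\mathcal T_\delta)$ is asymptotically uniform, by Step 2. The value $R_j^*(t_{0j})$ is a convex combination of $U$ and $1/2$. The probability of missing the knot is therefore at most $\gamma+o(1)$.

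In the second case, keep the constraints (15) for all knots except the $i$th. Let $1\le a_i\le2$ and $m_0/n\le t_i\le\epsilon$, where $\epsilon$ is a small constant, and reorder the knots. By (13), $\det G\ge c$ on this set. By Lemma 4 its area is at least $c\log n$, and $|\Delta|$ is bounded on it. Inequality (4) shows that $\int\Lambda\,d\nu\overset P\to\infty$. Step 2 then gives $R(T\in\mathcal T_\delta)\overset P\to0$. Thus $R_j^*(t_{0j})\overset P\to1/2$, and the coverage tends to one.

*Step 4: proof of (b).* If $t\notin\mathcal T_\delta$, some true knot $t_{0i}$ has no knot of $t$ within $\delta/2$. On that neighborhood the fitted spline is a polynomial, while the true spline has exactly one knot. Hence $|\Delta|\ge c|a_{0i}|\ge c\log n$.

By Step 1, $\Lambda\le e^{-|\Delta|^2/4}$ throughout this region, with probability tending to one. The area bound then shows that its integral tends to zero. Together with (4), this gives $R(T\in\mathcal T_\delta)\overset P\to1$, and the normal limit follows from Step 2. □
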